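# Censoring in Projective Limits: A Sharp Lower Bound on Posterior Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a projective limit model, each sample may be reported through a different finite-dimensional projection. We determine how much bias this forces on the posterior for random probability measures on $\{0,1\}^{\mathbb N}$, observed through non-random sequences of finite clopen partitions. Suppose each marginal is fully observed in a fraction at least $1-\eta$ of the samples, and the sequence belongs to a known class of entropy rate at most $h$. For $0<\eta<1$ and $h>0$, we construct such a class on which no prior is consistent at every parameter. For every prior with full support, and all $p,q$ with weighted Jensen–Shannon divergence below $h$, some parameter with marginal $p$ and some sequence in the class send the posterior of that marginal to $(1-\eta)p+\eta q$ almost surely. The threshold is exact: every such class admits a prior whose posterior concentrates on the mixtures with divergence at most $h$. Once $h$ reaches the binary entropy of $\eta$, the Dirichlet process attains the bound. For infinite rankings and virtual permutations, lists of at most four items suffice to make every label-invariant prior with full support inconsistent at some parameter.

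## 1. Introduction

Orbanz [19] builds nonparametric Bayesian models as projective limits of finite-dimensional ones, and studies how sufficiency and conjugacy pass to the limit. Section 4.4 of that paper connects the limit model to finite data. Samples $X_1,X_2,\dots$ are drawn from an infinite-dimensional distribution, and only the projection of $X_j$ to an index $I_j$ is reported. The indices are fixed, or independent of the model. The section ends with the informal remark that the parameter, or the part of it visible through the indices, is recovered asymptotically.

By Doob's martingale argument [7], this is true for almost every parameter under the prior. One would like it to hold for every parameter. Without censoring, the Dirichlet process and other tail-free priors achieve that [9, 12]. The censoring also looks harmless. It does not depend on the data, and a marginal that is often observed can be estimated by its empirical frequency.

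We show that recovery at every parameter and for every sequence of indices is impossible, whether or not the prior is conjugate, and we compute the exact size of the unavoidable error. It depends on two numbers. One is the fraction $\eta$ of samples that may fail to reveal a given marginal. The other is the exponential growth rate $h$ of the number of index sequences considered possible when the prior is chosen. All observations are finite-valued, so the posterior is given by Bayes' formula and no choice of version is involved.

### 1.1 Summary of Results

We first consider the projective system from which [19, Sec. 7.1] constructs the Dirichlet process, on the space $\{0,1\}^{\mathbb N}$. Its indices are the finite clopen partitions. We call a sequence of indices a *design*, and write $\mathrm{JS}_\eta$ for the Jensen–Shannon divergence with weights $1-\eta$ and $\eta$.

1. For $0<\eta<1$ and $h>0$, there is an explicit class of designs, with censoring rate at most $\eta$ and entropy at most $h$, that defeats all priors. If the prior has full support and $\mathrm{JS}_\eta(p,q)<h$, then for some design in the class and some finitely supported true distribution, a marginal with true value $p$ has posterior limit $(1-\eta)p+\eta q$ (Theorem 1).
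2. Every class with these bounds admits a prior whose posterior concentrates on the mixtures with $\mathrm{JS}_\eta(p,q)\le h$, for all designs in the class and all true distributions (Theorem 2).
3. These results give the minimax asymptotic bias for the probability of a clopen event (Corollary 2). It is asymptotic to $\sqrt{\eta h/(2(1-\eta))}$ as $h\downarrow0$. It equals $\eta$ once $h$ reaches the binary entropy of $\eta$, and the Dirichlet process attains it in that range.

The partitions in (1) are built for the purpose. Our last result uses only the natural projections of two standard systems. One of them is the space of virtual permutations used in [19, Sec. 7.2].

4. Consider a prior on distributions of infinite rankings or virtual permutations that has full support and is invariant under relabeling. For some true distribution and some fixed lists of three or four items, the posterior for the arrangement of items $1,2,3$ stays away from the truth. The fraction of lists containing all three items can be arbitrarily close to one. A weak non-degeneracy condition can replace invariance and full support (Theorem 3).

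### 1.2 Related Work

Classical inconsistency theorems concern particular priors [6, 12] or topologically generic ones [13]. Under censoring, the Dirichlet process is consistent for right-censored data on the line [15]. An example of Pruitt, simplified and extended by Ghosh, Hjort, Messan and Ramamoorthi [14], shows that it can fail for bivariate censored data. Chérief-Abdellatif and Näf [3] obtain contraction rates for smooth densities with values missing at random. These results do not address whether one prior can work at all distributions and under all non-informative designs.

The closest lower bounds that apply to all priors are those of Robins and Ritov [21] and of Ritov, Bickel, Gamst and Kleijn [20]. In their missing-data example, selection depends on an observed covariate, and procedures that ignore the selection probabilities cannot be uniformly consistent. Another example in [20] uses a data-dependent stopping time. Here the design is deterministic, the posterior converges almost surely to a wrong value at a fixed parameter, and the lower bound has a matching upper bound.

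The existence argument in Theorem 2 adapts the idea behind Levin's neutral measure [17]. Müller and Norets [18] and Duanmu, Roy and Smith [8] use related fixed points to obtain priors with frequentist coverage. We combine it with the tail-free factorization of [9, 12] and a two-sample test applied to the unobserved samples. The proof of Theorem 3 borrows the subsequence principle [1], Berk's analysis of misspecified posteriors [2], and the EM inequality [5]. We prove the forms of these three that we need.

### 1.3 Outline

Sec. 2 defines the observation model. Sec. 3 proves the lower bound and Sec. 4 the matching upper bound. Rankings and permutations are treated in Sec. 5, and Sec. 6 discusses the scope of the results. Appendix A lists the standard facts used, and Appendices B and C contain the deferred proofs.

### 1.4 Notation and Assumptions

For a compact metrizable space $V$, let $M(V)$ be the set of Borel probability measures with the weak topology. A *prior* is a Borel probability measure $\Pi$ on $M(V)$. It has *full support* if it charges every non-empty open set.

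Logarithms are natural and $0\log0=0$. For probability vectors, $H$ is entropy, $\mathrm{KL}$ is Kullback–Leibler divergence and $\|\cdot\|$ is the $\ell_1$ norm. The binary entropy function is $H_2$. Throughout, $0<\eta<1$. For $0\le\beta<1$, let
$$Z_\beta:=\{j\in\mathbb N:\lfloor\beta j\rfloor>\lfloor\beta(j-1)\rfloor\},$$
a set of asymptotic density $\beta$.

## 2. Censored Observations

### 2.1 Designs and Posteriors

Until Sec. 5, $V=\{0,1\}^{\mathbb N}$. Let $D$ be the countable directed set of finite partitions of $V$ into non-empty clopen sets, with $I\preceq J$ if $J$ refines $I$. For $\theta\in M(V)$, the *marginal* $\theta_I$ is the vector of probabilities of the cells of $I$. The space $M(V)$ is the projective limit of the corresponding simplices.

The cylinder of sequences that begin with a word $a$ is denoted $[a]$. The cylinders of length $k$ form a partition $J_k$, and we abbreviate $\theta_k:=\theta_{J_k}$. Every $I\in D$ is refined by some $J_k$.

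A *design* is a non-random sequence $(I_j)_{j\ge1}$ in $D$. The samples $X_j$ are i.i.d. from a true distribution $\theta^*\in M(V)$, and we observe the cell $C_j\in I_j$ that contains $X_j$. The posterior given $C^n=(C_1,\dots,C_n)$ is
$$
\Pi[B\mid C^n]=\frac{\int_BL_n\,d\Pi}{\int L_n\,d\Pi},\qquad L_n(\theta):=\prod_{j\le n}\theta(C_j). \tag{2.1}
$$
The denominator is positive whenever $\Pi$ has full support.

We say that the posterior of $\theta_I$ *concentrates on* a set $R$ if, for every $\varepsilon>0$,
$$\Pi[\operatorname{dist}(\theta_I,R)>\varepsilon\mid C^n]\to0\qquad\text{almost surely under }\theta^*.$$
The prior is *consistent* at $\theta^*$ under the design if this holds with $R=\{\theta^*_I\}$ for all $I\in D$.

### 2.2 Censoring Rate and Entropy

**Definition 1.** A design has *censoring rate at most $\eta$* if, for every $I\in D$,
$$\liminf_n\tfrac1n\#\{j\le n:I\preceq I_j\}\ge1-\eta.$$
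For a non-empty class $\mathcal D$ of designs, let $M_n$ be the number of distinct initial segments $(I_1,\dots,I_n)$ of its members. The *entropy* of $\mathcal D$ is $\limsup_n\frac1n\log M_n$. An *$(\eta,h)$-class* is a class of entropy at most $h$ whose members have censoring rate at most $\eta$.

Under any design with censoring rate at most $\eta$, the empirical distribution of the samples with $I\preceq I_j$ estimates $\theta^*_I$ at rate $n^{-1/2}$, uniformly in $\theta^*$.

For probability vectors $p,q$ on the same finite set, define
$$
\mathrm{JS}_\eta(p,q):=H\big((1-\eta)p+\eta q\big)-(1-\eta)H(p)-\eta H(q),
$$
$$
R_{\eta,h}(p):=\{(1-\eta)p+\eta q\;:\;\mathrm{JS}_\eta(p,q)\le h\}. \tag{2.2}
$$
This set is compact, and $R_{\eta,0}(p)=\{p\}$. For $h\ge H_2(\eta)$ the constraint is void, and the set is the full contamination neighborhood $R_{\eta,\infty}(p)$.

## 3. The Lower Bound

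The designs in this section report the first $k$ digits of a sample, except on a small set, where they report the next $k$ digits instead. The exceptional set shrinks exponentially along the sequence. There are too many possible locations for it for any prior to give them all much weight.

### 3.1 Construction of the Designs

Fix $0<h<\infty$ and let $\ell_j:=\lfloor hj/\log2\rfloor$. For $k\ge1$ and $s\in V$, define decreasing clopen sets
$$S_j:=\{x\in V:x_{2k+i}=s_i\text{ for }1\le i\le\ell_j\}$$
and maps $c_j:V\to\{0,1\}^k$ by
$$
c_j(x):=\begin{cases}(x_{k+1},\dots,x_{2k})&x\in S_j,\\ (x_1,\dots,x_k)&x\notin S_j.\end{cases}
$$
For every word $b$ of length $k$,
$$
[bb]\subset\{c_j=b\},\qquad \{c_j=b\}\,\triangle\,[b]\subset S_j. \tag{3.1}
$$

A *schedule* is a non-decreasing, unbounded integer sequence $\mathbf r=(r_j)$ with $1\le r_j\le1+\log j$. Put $Z:=\{j\in Z_\eta:j\ge k\}$. The design $\mathbf I(k,s,\mathbf r)$ uses the partition into level sets of $c_j$ for $j\in Z$, and the partition $J_{r_j}$ for $j\notin Z$. Let $\mathcal D_{\eta,h}$ be the class of all these designs.

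Each of them has censoring rate at most $\eta$, since $r_j\to\infty$. An initial segment of length $n$ is determined by $\min(k,n+1)$, the first $\ell_n$ digits of $s$, and $r_1,\dots,r_n$. Hence
$$M_n\le(n+1)\,e^{hn}\,(n+1)^{1+\log n},$$
and $\mathcal D_{\eta,h}$ is an $(\eta,h)$-class.

### 3.2 Convergence to the Wrong Marginal

**Theorem 1 (Lower bound).** *Let $0<h<\infty$, and let $\Pi$ be any prior with full support. There is a schedule $\mathbf r$ such that the following holds for almost every $s$ under the uniform measure on $V$.*

*Let $k\ge1$, and let $p,q$ be probability vectors on $\{0,1\}^k$ with $\mathrm{JS}_\eta(p,q)<h$. Let the true distribution be $\theta^*=p\otimes q\otimes\delta_s$, so that $\theta_k^*=p$. Then, under the design $\mathbf I(k,s,\mathbf r)$, the posterior of $\theta_k$ concentrates on the single point*
$$m:=(1-\eta)p+\eta q.$$

By convexity, $\mathrm{JS}_\eta(p,(1-t)p+tq)\le t\,\mathrm{JS}_\eta(p,q)$ for $0\le t\le1$. The limits produced by the theorem are therefore dense in $R_{\eta,h}(p)$.

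A prior without full support is inconsistent at every point outside its support. Together with Theorem 1 this gives:

**Corollary 1.** *For $0<h<\infty$, no prior is consistent at every $\theta^*\in M(V)$ under every design in $\mathcal D_{\eta,h}$.*

**Example 1.** Take $h>H_2(\eta)$, $k=1$, $p=\delta_0$ and $q=\delta_1$. The true distribution is the point mass at $(0,1,s)$, and the observations indexed by $Z$ are single bits. All other observations show that the first digit is $0$. Nonetheless, the posterior of $\theta\{x_1=1\}$ concentrates at $\eta$.

*Proof of Theorem 1.* We choose $\mathbf r$ and $s$, and then bound the two integrals in (2.1).

*Step 1: the schedule.* For $r\ge1$, let
$$w_r:=\inf_{\mu\in M(V)}\Pi\{\theta:\theta_r\ge e^{-1/r}\mu_r\text{ coordinatewise}\}.$$
We claim $w_r>0$. Put $\gamma=1-e^{-1/r}$. The event in the definition holds whenever $\theta_r$ is within $\gamma2^{-r}$ of $(1-\gamma)\mu_r+\gamma\cdot\mathrm{uniform}$. Cover the simplex by finitely many non-empty relatively open sets of diameter less than $\gamma2^{-r}$. Each has positive prior probability, and each ball of radius $\gamma 2^{-r}$ contains one of them. This proves the claim.

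Let $r_n$ be the largest $r\le1+\log n$ with $w_r\ge e^{-\sqrt n}$, or $1$ if there is none. This is a schedule, and $w_{r_n}\ge e^{-\sqrt n}$ for large $n$.

*Step 2: the point $s$.* Let $\bar\theta:=\int\theta\,\Pi(d\theta)$. For fixed $k$, the average of $\bar\theta(S_j)$ over uniform $s$ is $2^{-\ell_j}\le2e^{-hj}$. By Markov's inequality and the Borel–Cantelli lemma, almost every $s$ has the following property: for each $k$ there is a constant $c$ with
$$
\bar\theta(S_j)\le c\,j^2e^{-hj}\qquad\text{for all }j\ge1. \tag{3.2}
$$
Fix such an $s$, and fix $k,p,q$.

The samples have the form $X_j=(a_j,b_j,s)$, where $a_j\sim p$ and $b_j\sim q$ are independent. They lie in all the sets $S_i$, so $C_j=\{c_j=b_j\}$ for $j\in Z$. Almost surely, the numbers $m(a_j)$, $m(b_j)$ and $q(b_j)$ are bounded below by a positive constant.

*Step 3: the denominator.* Let $\mu:=m\otimes q\otimes\delta_s$ and $t_n:=\lceil n^{3/4}\rceil$, and define
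$$U_n:=\{\theta:\theta_{r_n}\ge e^{-1/r_n}\mu_{r_n},\ \theta(S_{t_n})\le1/n\}.$$
By Step 1 and (3.2), for large $n$,
$$\Pi(U_n)\ge e^{-\sqrt n}-n\bar\theta(S_{t_n})\ge\tfrac12e^{-\sqrt n}.$$
Suppose $r_n\ge2k$, $\theta\in U_n$ and $j\le n$. For $j\notin Z$, the cell $C_j$ is a cylinder of length at most $r_n$ that contains $X_j$. For $j\in Z$, we use (3.1). This gives
$$
\theta(C_j)\ge\begin{cases}
e^{-1/r_n}\,m(a_j)q(b_j)&j\notin Z,\\
e^{-1/r_n}\,m(b_j)-1/n&j\in Z,\ j\ge t_n,\\
e^{-1/r_n}\,m(b_j)q(b_j)&j\in Z,\ j<t_n.
\end{cases}
$$
Since $r_n\to\infty$ and $t_n=o(n)$, uniformly on $U_n$,
$$L_n(\theta)\ge e^{-o(n)}\prod_{j\le n,\,j\notin Z}m(a_j)q(b_j)\prod_{j\le n,\,j\in Z}m(b_j).$$
The strong law of large numbers now yields, almost surely,
$$
\liminf_n\frac1n\log\int L_n\,d\Pi\ \ge\ -H(m)-(1-\eta)H(q). \tag{3.3}
$$

*Step 4: the numerator.* Fix $\varepsilon>0$, and let $B:=\{\theta:\|\theta_k-m\|\ge\varepsilon\}$, which we may assume non-empty. For $\delta>0$, to be chosen in Step 5, let $\tau_n(\theta)$ be the number of $j\le n$ with $\theta(S_j)>\delta$. These $j$ form an initial segment. By (3.2), there is a constant $c'$ with
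$$
\Pi\{\tau_n=i\}\le c'n^2e^{-hi},\qquad0\le i\le n. \tag{3.4}
$$

Write $\theta(b\mid a):=\theta([ab])/\theta([a])$, with the value $2^{-k}$ if $\theta([a])=0$. Let $N_n:=\{j\le n:j\notin Z,\ r_j\ge2k\}$, and set
$$
W_{n,i}(\theta):=\prod_{j\in N_n}\frac{\theta(b_j\mid a_j)}{q(b_j)}\ \prod_{j\in Z,\,j\le i}\frac{\theta\{c_j=b_j\}}{q(b_j)}.
$$
For fixed $\theta$, the factors are independent under $\theta^*$, and each has expectation at most one. Apply Fubini's theorem, Markov's inequality and the Borel–Cantelli lemma. Almost surely, for all large $n$ and all $0\le i\le n$,
$$
\int_{\{\tau_n=i\}}W_{n,i}\,d\Pi\le n^3\,\Pi\{\tau_n=i\}. \tag{3.5}
$$

For $j\in N_n$ we have $C_j\subset[a_jb_j]$. If $\tau_n(\theta)=i$, then (3.1) gives $\theta(C_j)\le\theta_k(b_j)+\delta$ for $j\in Z$ with $i<j\le n$. With $u=\theta_k$, it follows that on $\{\tau_n=i\}$,
$$
L_n(\theta)\le W_{n,i}(\theta)\prod_{j\in N_n}(u(a_j)+\delta)\,q(b_j)\prod_{j\in Z,\,j\le i}q(b_j)\prod_{j\in Z,\,i<j\le n}(u(b_j)+\delta). \tag{3.6}
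$$

By the strong law, the number of $j\in Z$ with $j\le i$ and $b_j=b$ is $\eta i\,q(b)+o(n)$, uniformly in $i\le n$. The counts over $N_n$ obey the strong law as well, and the logarithms of the factors in the last three products are bounded uniformly in $u$. Combine (3.4)–(3.6), put $t=i/n$, and sum over $i$. Almost surely,
$$
\limsup_n\frac1n\log\int_BL_n\,d\Pi\ \le\ -(1-\eta)H(q)+\max_{0\le t\le1,\ \|u-m\|\ge\varepsilon}\Phi_\delta(t,u), \tag{3.7}
$$
where $u$ ranges over probability vectors and
$$
\Phi_\delta(t,u):=-t\big(h+\eta H(q)\big)+\sum_a\big((1-\eta)p(a)+\eta(1-t)q(a)\big)\log(u(a)+\delta).
$$

*Step 5: comparison.* The function $\Phi_\delta$ is affine in $t$, so only $t=0$ and $t=1$ need to be considered. For $\delta=0$ and $\|u-m\|\ge\varepsilon$,
$$\Phi_0(0,u)=-H(m)-\mathrm{KL}(m\|u)\le-H(m)-\varepsilon^2/2,$$
$$\Phi_0(1,u)\le-h-\eta H(q)-(1-\eta)H(p)=-H(m)-\big(h-\mathrm{JS}_\eta(p,q)\big).$$
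Both bounds are strictly less than $-H(m)$. By (A4) in Appendix A, the maximum in (3.7) is less than $-H(m)$ for small $\delta>0$. Comparison with (3.3) shows that $\Pi[B\mid C^n]\to0$ exponentially fast, almost surely. ∎

The two values of $t$ are the two explanations available to the posterior. It can place mass on the exceptional set, at a cost of $h$ per observation. It can also pool the two groups of observations as if they had the same law, at a cost of $\mathrm{JS}_\eta(p,q)$. Under the hypothesis of the theorem, pooling is cheaper.

## 4. Priors that Attain the Bound

We now show that the sets (2.2) describe the worst that need happen. Let $P_\Pi$ be the joint law of $(\theta,X_1,X_2,\dots)$ when $\theta\sim\Pi$. Conditioning it on the observed cells gives a law $P_\Pi[\,\cdot\mid C^n]$ for both the parameter and the uncensored samples.

### 4.1 Dirichlet Process Priors

Let $\nu_{n,k}$ be the empirical distribution of $X_1,\dots,X_n$ on $J_k$.

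**Definition 2.** A prior with full support *tracks frequencies* if, for all $k$ and $\varepsilon>0$,
$$
\sup_{r\ge k}\ \max_{A_1,\dots,A_n\in J_r}P_\Pi\big[\|\theta_k-\nu_{n,k}\|>\varepsilon\ \big|\ X_1\in A_1,\dots,X_n\in A_n\big]\ \longrightarrow\ 0.
$$

The Dirichlet process $\mathrm{DP}(\alpha G_0)$ [11] has this property if $G_0$ charges every cylinder. Indeed, the conditional law of $\theta_k$ is Dirichlet with parameter $\alpha(G_0)_k+n\nu_{n,k}$. Its mean is within $2\alpha/(\alpha+n)$ of $\nu_{n,k}$, and its coordinates have variance at most $1/n$.

Given $k$ and an initial segment $(I_1,\dots,I_n)$, we split the samples into two groups. Let $F$ consist of the first $\lfloor(1-\eta)n\rfloor$ indices $j\le n$ with $J_k\preceq I_j$, or of all such indices if there are fewer. Let $\hat p_n$ and $\hat q_n$ be the empirical distributions on $J_k$ of the samples with $j\in F$ and $j\notin F$, respectively. If $F$ is empty, take $\hat p_n$ to be uniform. With $\eta_n:=1-|F|/n$,
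$$
\nu_{n,k}=(1-\eta_n)\hat p_n+\eta_n\hat q_n. \tag{4.1}
$$
The vector $\hat p_n$ is determined by $C^n$, whereas $\hat q_n$ need not be. If the design has censoring rate at most $\eta$, then $F$ is a growing initial segment of a fixed set of indices, and
$$
\eta_n\to\eta,\qquad\hat p_n\to\theta^*_k\quad\text{almost surely}. \tag{4.2}
$$

**Proposition 1.** *Let $\Pi$ track frequencies, and let the design have censoring rate at most $\eta$. For every $\theta^*$, $k$ and $\varepsilon>0$, almost surely,*
$$
P_\Pi\big[\|\theta_k-(1-\eta)\theta^*_k-\eta\hat q_n\|>\varepsilon\ \big|\ C^n\big]\to0. \tag{4.3}
$$
*In particular, the posterior of each $\theta_I$ concentrates on $R_{\eta,\infty}(\theta^*_I)$.*

*Proof.* Choose $r\ge k$ such that $J_r$ refines $I_1,\dots,I_n$. Then $P_\Pi[\,\cdot\mid C^n]$ is a mixture of the conditional laws in Definition 2. Hence $P_\Pi[\|\theta_k-\nu_{n,k}\|>\varepsilon/2\mid C^n]\to0$, whatever the data. Now apply (4.1) and (4.2). The last claim follows by projecting from a partition $J_k$ that refines $I$. ∎

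### 4.2 Classes of Finite Entropy

Proposition 1 places no restriction on $\hat q_n$. A prior adapted to the class of designs can also control this unobserved quantity.

**Theorem 2 (Upper bound).** *Let $0\le h<\infty$, and let $\mathcal D$ be an $(\eta,h)$-class. There is a prior with full support such that, for every design in $\mathcal D$, every $\theta^*\in M(V)$ and every $I\in D$, the posterior of $\theta_I$ concentrates on $R_{\eta,h}(\theta^*_I)$.*

The proof rests on the next lemma. It says that the prior can be chosen so that events which are unlikely under every parameter also have small posterior probability, whichever parameter is true. The events need not be observable.

**Lemma 1** (Proof: App. B). *For each $e$ in a countable set, let $(I_1^e,\dots,I^e_{n_e})$ be a finite sequence in $D$, and let $C^e$ denote the cells observed under it. Let $G_e\subset V^{n_e}$ be clopen, with $\theta^{\otimes n_e}(G_e)\le\varepsilon_e$ for all $\theta$, where $\sum_e\varepsilon_e<\infty$. Then there is a prior $\Pi$ that has full support, tracks frequencies, and satisfies*
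$$\sum_e\mathbb E_{\theta^*}\,P_\Pi[G_e\mid C^e]\le2\sum_e\varepsilon_e\qquad\text{for all }\theta^*\in M(V).$$

*Proof of Theorem 2.* Let $e$ range over the triples consisting of $n\ge1$, an integer $1\le k\le n$, and one of the $M_n$ initial segments of length $n$ in $\mathcal D$. With the notation of (4.1), put
$$
G_e:=\big\{n\,\mathrm{JS}_{\eta_n}(\hat p_n,\hat q_n)>\log M_n+(2^{k+1}+3)\log(n+1)\big\}.
$$
The pair $(\hat p_n,\hat q_n)$ takes at most $(n+1)^{2^{k+1}}$ values. By (A2) and (A1), the probability of a value $(p,q)$ under any $\theta$ is at most
$$
\exp\big(-n(1-\eta_n)\mathrm{KL}(p\|\theta_k)-n\eta_n\mathrm{KL}(q\|\theta_k)\big)\le\exp\big(-n\,\mathrm{JS}_{\eta_n}(p,q)\big).
$$
We may therefore take $\varepsilon_e=M_n^{-1}(n+1)^{-3}$. These numbers sum to $\sum_nn(n+1)^{-3}<\infty$. Let $\Pi$ be the prior of Lemma 1.

Fix a design in $\mathcal D$, a true distribution $\theta^*$ and a level $k$. Let $G_n$ be the event attached to $n$, $k$ and the initial segment of this design. By Lemma 1, $\sum_{n\ge k}P_\Pi[G_n\mid C^n]$ has finite expectation, so its terms tend to zero almost surely.

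The divergence $\mathrm{JS}_\eta(p,q)$ is uniformly continuous in $(\eta,p,q)$, and $\limsup\frac1n\log M_n\le h$. Together with (4.2), this gives, for each $h'>h$,
$$P_\Pi\big[\mathrm{JS}_\eta(\theta^*_k,\hat q_n)>h'\ \big|\ C^n\big]\to0\qquad\text{almost surely}.$$
By (4.3), the posterior of $\theta_k$ concentrates on $R_{\eta,h'}(\theta^*_k)$. These compact sets decrease to $R_{\eta,h}(\theta^*_k)$ as $h'\downarrow h$, which proves the claim for $I=J_k$. Passing to a coarser partition increases neither $\ell_1$ distances nor $\mathrm{JS}_\eta$, so the claim holds for all $I$. ∎

### 4.3 The Minimax Bias

Let $\operatorname{bias}(\Pi,\mathcal D)$ be the infimum of all $b$ such that
$$\Pi\big[|\theta(A)-\theta^*(A)|>b\ \big|\ C^n\big]\to0\quad\text{almost surely}$$
for every design in $\mathcal D$, every $\theta^*$ and every clopen set $A$.

**Corollary 2.** *For $0\le h<\infty$,*
$$
\sup_{\mathcal D}\,\inf_\Pi\,\operatorname{bias}(\Pi,\mathcal D)=\eta\cdot\max\big\{|u-v|:\mathrm{JS}_\eta(\mathrm{Ber}(u),\mathrm{Ber}(v))\le h\big\}, \tag{4.4}
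$$
*where $\mathcal D$ ranges over $(\eta,h)$-classes and $\Pi$ over priors with full support. The value is asymptotic to $\sqrt{\eta h/(2(1-\eta))}$ as $h\downarrow0$. It equals $\eta$ if and only if $h\ge H_2(\eta)$. Every Dirichlet process whose base measure has full support has bias at most $\eta$ on every $(\eta,h)$-class.*

*Proof.* Theorem 2 with $I=\{A,A^c\}$ gives "$\le$". For $h>0$, Theorem 1 with $k=1$ and the remark following it give "$\ge$". For $h=0$ the right-hand side vanishes.

Pinsker's inequality and (A1) give
$$\mathrm{JS}_\eta(\mathrm{Ber}(u),\mathrm{Ber}(v))\ge2\eta(1-\eta)(u-v)^2.$$
By Taylor expansion, the ratio of the two sides tends to one as $u,v\to\frac12$ with $u\ne v$. This proves the asymptotic formula. If $|u-v|=1$, the divergence equals $H_2(\eta)$, which identifies the range where the value is $\eta$. The last claim is Proposition 1. ∎

## 5. Rankings and Virtual Permutations

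We turn to two systems in which an index is a finite list $I\subset\mathbb N$ of items. Here inconsistency occurs under the ordinary projections.

### 5.1 Projective Systems

An *arrangement* of $I$ has one of two meanings, fixed throughout the section.

* *Rankings.* It is a linear order of $I$, and projection to a subset is restriction.
* *Permutations.* It is a permutation of $I$, and projection deletes items from their cycles.

The projective limit $V$ is the compact space of linear orders of $\mathbb N$, or of virtual permutations [16]. A design is a sequence of finite lists, and the $j$th observation is the arrangement that $X_j$ induces on $I_j$. The posterior is again (2.1).

Let $T$ be the set of the 24 arrangements of $\{1,2,3,*\}$. For $z\ge4$, let $Y_z(\theta)$ be the marginal of $\theta$ on $\{1,2,3,z\}$, regarded as a probability vector on $T$. The marginal of $\theta$ on $\{1,2,3\}$ is denoted $\theta_{123}$, and that of a probability vector $\kappa$ on $T$ is denoted $\bar\kappa$.

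### 5.2 Inconsistency with Lists of Four Items

**Theorem 3.** *For rankings or for permutations, let $\Pi$ be a prior with*
$$
\limsup_{z\to\infty}\int\min_{t\in T}Y_z(t)\,d\Pi>0. \tag{5.1}
$$
*For every $\eta\in(0,1)$, there are a true distribution $\theta^*$, a number $\delta>0$ and a design such that:*

1. *Every list has three or four items, and the lists containing $\{1,2,3\}$ have asymptotic frequency at least $1-\eta$.*
2. *Almost surely, the posterior is well defined, and $\Pi[\|\theta_{123}-\theta^*_{123}\|\le\delta\mid C^n]\to0$ exponentially fast.*

If $\Pi$ is invariant under finite relabelings of the items, the integral in (5.1) does not depend on $z$. It is positive if $\Pi$ has full support. The theorem thus covers every invariant prior with full support. Examples are the Dirichlet processes centered at the uniform ranking or at the Chinese restaurant process.

The design will contain a new item in each list. We first describe what the prior says about such items. By weak compactness in $L^2(\Pi)$, there is an infinite set $\mathcal Z$ of items along which each $Y_z(t)$ has a weak limit $Y_\infty(t)$, and $\min_tY_z(t)$ has a weak limit $g$ with $\int g\,d\Pi>0$.

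Weak limits preserve linear equations and inequalities. Hence, $\Pi$-almost surely, $Y_\infty$ is a probability vector with
$$\bar Y_\infty=\theta_{123},\qquad\min_tY_\infty(t)\ge g.$$
Let $K$ be the support of the law of $Y_\infty$. It is compact and contains a strictly positive vector $\kappa^*$.

For $c\in\{2,3\}$, let $\mathcal P_c$ be the partition of $T$ according to the arrangement of $\{1,c,*\}$. The next lemma reduces the theorem to an optimization problem on $K$.

**Lemma 2** (Proof: App. C). *Let $0\le\beta\le\eta$ and $c\in\{2,3\}$. Let $\nu,\nu'$ be probability vectors on $T$, with $\nu$ strictly positive and $\bar\nu=\bar\nu'$. Define*
$$
\Lambda(\kappa):=(1-\beta)\sum_{t\in T}\nu(t)\log\kappa(t)+\beta\sum_{C\in\mathcal P_c}\nu'(C)\log\kappa(C). \tag{5.2}
$$
*If no maximizer $\kappa$ of $\Lambda$ on $K$ satisfies $\bar\kappa=\bar\nu$, the conclusion of Theorem 3 holds.*

Given $c$ and $\nu'$, a strictly positive $\kappa$ completes the short lists according to the law
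$$\iota(\kappa):=\sum_{C\in\mathcal P_c}\nu'(C)\,\kappa(\,\cdot\mid C).$$
The following lemma shows that this completion cannot always be unbiased. Under any strictly positive law, the position of the new item carries information about an omitted item.

**Lemma 3.** *There are $c\in\{2,3\}$ and a probability vector $\nu'$ on $T$ with $\bar\nu'=\bar\kappa^*$ and $\overline{\iota(\kappa^*)}\ne\bar\kappa^*$.*

*Proof.* For rankings, let $\sigma$ be the order $1\prec2\prec3$, let $\sigma'$ be $1\prec3\prec2$, and let $E_c$ be the event $1\prec*\prec c$. For permutations, let $\sigma=(1\,2\,3)$ and $\sigma'=(1\,3\,2)$, and let $E_c$ be the event that $\{1,c,*\}$ is arranged as the cycle $(1\,{*}\,c)$.

In both cases, $E_2$ is a proper subset of $E_3$ among the extensions of $\sigma$, and $E_3$ is a proper subset of $E_2$ among the extensions of $\sigma'$. Since $\kappa^*$ is strictly positive,
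$$\kappa^*(E_2\mid\sigma)<\kappa^*(E_3\mid\sigma),\qquad\kappa^*(E_3\mid\sigma')<\kappa^*(E_2\mid\sigma').$$
So $\kappa^*(E_c\mid\sigma)\ne\kappa^*(E_c\mid\sigma')$ for some $c\in\{2,3\}$.

The arrangements $\sigma$ and $\sigma'$ induce the same arrangement $\rho$ of $\{1,c\}$. Given $\rho$, the arrangements of $\{1,c,*\}$ and of $\{1,2,3\}$ are therefore dependent under $\kappa^*$. Hence there are cells $C,C'\in\mathcal P_c$, both extending $\rho$, such that $\kappa^*(\cdot\mid C)$ and $\kappa^*(\cdot\mid C')$ have different marginals on $\{1,2,3\}$.

Each of these cells contains an extension of $\sigma$. To obtain it, insert $*$ directly after its prescribed predecessor in $\{1,c\}$. If it has none, put it first (rankings) or make it a fixed point (permutations). Call the two extensions $t\in C$ and $t'\in C'$, and set $\nu':=\kappa^*+\kappa^*(t')(\delta_t-\delta_{t'})$. Then $\bar\nu'=\bar\kappa^*$, while
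$$\iota(\kappa^*)=\kappa^*+\kappa^*(t')\big(\kappa^*(\cdot\mid C)-\kappa^*(\cdot\mid C')\big)$$
has a different marginal. ∎

*Proof of Theorem 3.* Take $c,\nu'$ from Lemma 3, and let $\Lambda_\beta$ be (5.2) with $\nu=\kappa^*$. A maximizer $\kappa$ on $K$ is strictly positive. From $\Lambda_\beta(\kappa)\ge\Lambda_\beta(\kappa^*)$ we get
$$(1-\beta)\,\mathrm{KL}(\kappa^*\|\kappa)\le-\beta\sum_C\nu'(C)\log\kappa^*(C).$$
Thus all maximizers tend uniformly to $\kappa^*$ as $\beta\downarrow0$. Since $\iota$ is continuous at $\kappa^*$, we can fix $\beta\in(0,\eta]$ such that $\overline{\iota(\kappa)}\ne\bar\kappa^*$ for every maximizer $\kappa$.

If no maximizer has marginal $\bar\kappa^*$, Lemma 2 completes the proof. Otherwise, let $\kappa^\circ$ be a maximizer with $\bar\kappa^\circ=\bar\kappa^*$, and put
$$\tilde\nu:=(1-\beta)\kappa^*+\beta\,\iota(\kappa^\circ).$$
By Jensen's inequality, for each $C\in\mathcal P_c$,
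$$\log\frac{\kappa(C)}{\kappa^\circ(C)}\ge\sum_{t\in C}\kappa^\circ(t\mid C)\log\frac{\kappa(t)}{\kappa^\circ(t)}.$$
It follows that, for every $\kappa\in K$,
$$\sum_t\tilde\nu(t)\log\frac{\kappa(t)}{\kappa^\circ(t)}\le\Lambda_\beta(\kappa)-\Lambda_\beta(\kappa^\circ)\le0.$$
For the strictly positive vector $\nu^\circ:=\frac12(\tilde\nu+\kappa^\circ)$, this implies
$$\sum_t\nu^\circ(t)\log\frac{\kappa(t)}{\kappa^\circ(t)}\le-\tfrac12\mathrm{KL}(\kappa^\circ\|\kappa).$$
So $\kappa^\circ$ is the unique maximizer of $\sum_t\nu^\circ(t)\log\kappa(t)$ on $K$. On the other hand,
$$\bar\nu^\circ-\bar\kappa^\circ=\tfrac\beta2\big(\overline{\iota(\kappa^\circ)}-\bar\kappa^*\big)\ne0.$$
Lemma 2 now applies with $0$ in place of $\beta$, and with $\nu^\circ$ in place of both $\nu$ and $\nu'$. ∎

## 6. Discussion

### 6.1 Implications for Model Construction

On the system of clopen partitions, giving up conjugacy does not improve the worst-case bias if only the censoring rate is known. Every prior with full support then has bias at least $\eta$, and the Dirichlet process has bias at most $\eta$. An improvement requires information about the design at the time the prior is chosen, and (4.4) gives its exact worst-case value.

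### 6.2 Scope of the Results

In Theorem 1, the design and the true distribution involve the same point $s$, and both may depend on the prior. The result is a worst-case statement and is compatible with Doob's theorem. It cannot be strengthened to a single design of censoring rate at most $\eta$ that defeats all priors, since Theorem 2 applies to a single design with $h=0$. The prior in Theorem 2 comes from a minimax theorem, and we have no explicit form for it.

Theorem 3 does not cover priors that violate (5.1). These include priors on distributions of permutations that move only finitely many items, such as the pullback model of [19, Sec. 7.2]. We do not know whether some prior violating (5.1) recovers $\theta^*_{123}$ for all true distributions and all designs of the kind in Theorem 3.

## Appendix A. Standard Facts

Facts (A1) and (A2) can be found in [4, Chs. 2, 10 and 11].

**(A1)** For $0\le\eta\le1$, $\mathrm{JS}_\eta(p,q)$ is the mutual information between a $\mathrm{Ber}(\eta)$ label and a symbol drawn from $p$ or $q$ according to the label. It is continuous, convex in $(p,q)$, at most $H_2(\eta)$, and does not increase when symbols are merged. Moreover,
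$$\mathrm{JS}_\eta(p,q)=\min_u\big[(1-\eta)\mathrm{KL}(p\|u)+\eta\,\mathrm{KL}(q\|u)\big],$$
with the minimum at $u=(1-\eta)p+\eta q$.

**(A2)** The empirical distribution of $n$ i.i.d. draws from $u$ on $d$ symbols takes at most $(n+1)^d$ values. It equals $p$ with probability at most $e^{-n\mathrm{KL}(p\|u)}$. Pinsker's inequality states that $\mathrm{KL}(p\|u)\ge\frac12\|p-u\|^2$.

**(A3)** (Fan [10].) Let $\mathcal K$ be a non-empty compact convex subset of a Hausdorff topological vector space. Let $\varphi:\mathcal K\times\mathcal K\to\mathbb R$ be lower semicontinuous in its first argument and concave in its second. Then some $x\in\mathcal K$ satisfies $\sup_y\varphi(x,y)\le\sup_y\varphi(y,y)$.

**(A4)** If continuous functions on a non-empty compact space decrease pointwise to $f$, with values in $[-\infty,\infty)$, their maxima decrease to $\max f$. This follows because their superlevel sets are nested and compact.

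## Appendix B. Proof of Lemma 1

We construct a compact convex family of priors that all track frequencies, and then apply (A3) within that family.

*The family.* Let $\Xi$ be the compact space of arrays $\xi=(\xi_a)$ with entries in $[0,1]$, indexed by the finite binary words, including the empty word. Define $\theta^\xi\in M(V)$ by $\theta^\xi([a1])=\xi_a\theta^\xi([a])$. The map $\xi\mapsto\theta^\xi$ is continuous and onto.

For $Q\in M(\Xi)$ and $r\ge0$, let $T_rQ$ be the law obtained from $Q$ by replacing the coordinates with $|a|<r$ by independent uniform variables. Thus $T_0Q=Q$. Set
$$\tilde Q:=\sum_{r\ge0}2^{-r-1}T_rQ,$$
and let $\Pi_Q$ be the law of $\theta^\xi$ under $\tilde Q$. The map $Q\mapsto\Pi_Q$ is weakly continuous, and $\tilde Q\ge\frac12Q$. Under $T_rQ$, the marginal $\theta_r$ has full support in its simplex. Hence $\Pi_Q$ has full support.

*Each $\Pi_Q$ tracks frequencies.* Since $T_kT_r=T_{\max(k,r)}$,
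$$
T_k\tilde Q\le2^{k+1}\tilde Q. \tag{B.1}
$$
Let $A_1,\dots,A_n\in J_r$ with $r\ge k$, and let $\nu$ be their empirical distribution on $J_k$. The likelihood factors as $f(\xi)g(\xi)$, where
$$f(\xi)=\prod_{|a|=k}\theta^\xi([a])^{n\nu(a)}$$
depends only on the coordinates with $|a|<k$, and $g$ depends only on the others. Let $U$ be the uniform law of the former coordinates. By (B.1),
$$\int fg\,d\tilde Q\ge2^{-k-1}\int f\,dU\int g\,d\tilde Q.$$

The function $f$ is a product of fewer than $2^k$ factors $x^i(1-x)^{l-i}$ in separate variables, with $l\le n$. Each factor satisfies
$$\int_0^1x^i(1-x)^{l-i}dx=\frac1{(l+1)\binom li}\ge\frac1{n+1}\max_xx^i(1-x)^{l-i}.$$
Therefore $\int f\,dU\ge(n+1)^{-2^k}\max f$. Also $f(\xi)=e^{-n\mathrm{KL}(\nu\|\theta^\xi_k)}\max f$. By Pinsker's inequality, the conditional probability in Definition 2 is at most
$$2^{k+1}(n+1)^{2^k}e^{-n\varepsilon^2/2},$$
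which tends to zero.

*Choice of $Q$.* Let $E$ be a finite set of indices $e$. For $Q,Q'\in M(\Xi)$, define
$$
\varphi_E(Q,Q'):=\sum_{e\in E}\sum_C\frac{P_{\Pi_Q}(G_e\cap C)}{P_{\Pi_Q}(C)}\int(\theta^\xi)^{\otimes n_e}(C)\,Q'(d\xi),
$$
where $C$ runs over the products of cells of $I^e_1,\dots,I^e_{n_e}$. All the events are clopen and the denominators are positive. So $\varphi_E$ is continuous in $Q$ and affine in $Q'$.

If $Q'=Q$, the integral is at most $2P_{\Pi_Q}(C)$, because $Q\le2\tilde Q$. Thus
$$\varphi_E(Q,Q)\le2\sum_{e\in E}P_{\Pi_Q}(G_e)\le2\sum_e\varepsilon_e.$$
By (A3), the closed set
$$\Big\{Q:\varphi_E(Q,Q')\le2\sum_e\varepsilon_e\text{ for all }Q'\Big\}$$
is non-empty. These sets decrease as $E$ grows, so by compactness they have a common point $Q$. Given $\theta^*$, take $Q'=\delta_\xi$ with $\theta^\xi=\theta^*$, and let $E$ exhaust the index set. This proves the lemma with $\Pi=\Pi_Q$. ∎

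## Appendix C. Proof of Lemma 2

*Discretization.* The function $\Lambda$ is upper semicontinuous on $K$ and finite at $\kappa^*$. Its maximizers form a non-empty compact set of strictly positive vectors. Fix one of them, $\kappa^\circ$. By hypothesis, there is a $\delta>0$ such that the compact set
$$K_\delta:=\{\kappa\in K:\|\bar\kappa-\bar\nu\|\le2\delta\}$$
contains no maximizer.

Let $\Lambda^{\gamma}$ be (5.2) with $\gamma$ added to the argument of every logarithm. By (A4), we can choose $0<\varepsilon<\delta$ with $2\varepsilon<\min_t\kappa^\circ(t)$ and
$$
\sup_{\kappa\in K_\delta}\Lambda^{2\varepsilon}(\kappa)<\Lambda^{-2\varepsilon}(\kappa^\circ). \tag{C.1}
$$
The left-hand side is $-\infty$ if $K_\delta$ is empty.

Discard the $\Pi$-null set on which $Y_\infty\notin K$ or $\bar Y_\infty\ne\theta_{123}$. Partition the rest into finitely many Borel sets $B$, each with a point $\kappa_B\in K$ such that $\|Y_\infty-\kappa_B\|\le\varepsilon$ on $B$. Let one of them be $B^\circ=\{\|Y_\infty-\kappa^\circ\|\le\varepsilon\}$, with $\kappa_{B^\circ}=\kappa^\circ$. Then $\Pi(B^\circ)>0$.

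*Choice of items.* Choose $z_1<z_2<\dots$ in $\mathcal Z$ recursively so that, for every $B$ and all subsets $C_1,\dots,C_n$ of $T$,
$$
\Big|\int_B\big(Y_{z_n}(C_n)-Y_\infty(C_n)\big)\prod_{j<n}Y_{z_j}(C_j)\,d\Pi\Big|\le\varepsilon\int_B\prod_{j<n}Y_{z_j}(C_j)\,d\Pi.
$$
At each stage these are finitely many conditions. A condition is automatic if its right-hand side vanishes. Otherwise it holds for all large $z_n\in\mathcal Z$, by weak convergence.

Writing $m_B(n):=\int_B\prod_{j\le n}Y_{z_j}(C_j)\,d\Pi$, we obtain
$$
\big(\kappa_B(C_n)-2\varepsilon\big)\,m_B(n-1)\le m_B(n)\le\big(\kappa_B(C_n)+2\varepsilon\big)\,m_B(n-1). \tag{C.2}
$$

*Design and true distribution.* Let $I_j=\{1,c,z_j\}$ for $j\in Z_\beta$, and $I_j=\{1,2,3,z_j\}$ otherwise.

To define $\theta^*$, draw an arrangement $\sigma$ of $\{1,2,3\}$ from $\bar\nu=\bar\nu'$. For each $j$, draw an extension $t_j\in T$ from $\nu'(\cdot\mid\sigma)$ if $j\in Z_\beta$, and from $\nu(\cdot\mid\sigma)$ otherwise. Now insert the items $4,5,\dots$ in turn. If $*$ has a predecessor among $1,2,3$ in $t_j$, insert $z_j$ directly after that item. Insert every other item at the front (rankings) or as a fixed point (permutations).

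Insertions do not alter the arrangement of earlier items, so this defines a random element of $V$. Its law $\theta^*$ has $\theta^*_{123}=\bar\nu$. Its marginal on $\{1,2,3,z_j\}$ is $\nu'$ for $j\in Z_\beta$, and $\nu$ otherwise.

*The posterior.* Regard the $j$th observation as a subset $C_j$ of $T$. It is a cell of $\mathcal P_c$ if $j\in Z_\beta$, and a singleton otherwise. Then $m_B(n)=\int_BL_n\,d\Pi$. By (C.2), $m_{B^\circ}(n)>0$ for all $n$, so the posterior is well defined. By (C.2) and the strong law, almost surely,
$$
\limsup_n\tfrac1n\log m_B(n)\le\Lambda^{2\varepsilon}(\kappa_B),\qquad\liminf_n\tfrac1n\log m_{B^\circ}(n)\ge\Lambda^{-2\varepsilon}(\kappa^\circ).
$$
If $B$ meets $\{\|\theta_{123}-\bar\nu\|\le\delta\}$, then $\kappa_B\in K_\delta$. By (C.1), each of these finitely many sets has exponentially small posterior probability. ∎
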